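# Beating 1 − c/e in Online Prediction with Strategic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $m$-experts problem of Sadeghi and Fazel. In each of $T$ rounds, $K$ strategic experts forecast a binary event, the learner selects $m$ of them, and her utility is one minus the product of their quadratic losses. The best known approximation ratio for a polynomial-time learner is $1-c/e$, where $c$ is the curvature of the utility. The best set in hindsight is NP-hard to approximate beyond $1-1/e$.

We show that the learner is not bound by this barrier. Experts care only about their own selection probabilities, so she can fix these in advance and use the current reports to *correlate* her choices. We prove that one way of correlating them is nearly optimal for both outcomes at once. This yields a polynomial-time, strictly incentive-compatible algorithm with ratio $1-O(c\,4^{-m})$ and regret $O(\sqrt{mT\ln(eK/m)})$. For $m\ge 2+\frac14\log_2T$, the same regret bound holds with ratio $1$. For experts with unlimited foresight, we show that the best ratio under approximate incentive compatibility is $1-\tilde\Theta(1/m)$, and we attain it in polynomial time.

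## 1 Introduction

In prediction with expert advice, a learner repeatedly relies on forecasters whose quality she discovers over time. When being selected brings money or reputation, forecasters may shade their reports to be selected more often. The learner then needs an algorithm that has low regret and also makes honest reporting worthwhile.

Sadeghi and Fazel [1] extended this problem to the selection of $m$ experts per round. Their submodular utility rewards a team for containing at least one accurate member. Maximizing it offline includes maximum coverage, so they compare the learner with a $1-c/e$ fraction of the optimum, the best fraction attainable for general submodular functions.

Their protocol has a feature that general online submodular maximization lacks: the reports arrive before the team is chosen. Using them seems to invite manipulation. However, an expert's payoff depends only on her marginal probability of selection, whereas the learner's utility depends on the joint distribution of the team. This distinction is irrelevant for a single expert or a modular utility. We ask what it is worth for the submodular utility:

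*How much can the learner gain by reading the current reports, if they may not change anyone's probability of being selected?*

### 1.1 Related work

Roughgarden and Schrijvers [2] introduced online prediction with selfish experts. For $m=1$, Freeman et al. [3] obtained exact incentive compatibility for experts who look one round ahead. Forward-looking experts were handled with approximate truthfulness by Frongillo et al. [4], and with exact truthfulness by Komiyama et al. [5]. For the submodular problem with $m>1$, we know of no improvement on the ratio $1-c/e$ of [1].

Without incentives, online submodular maximization admits the ratios $1-1/e$ [6] and $1-c/e$ [7], which match the offline lower bounds [8, 9]. Improper learners are known to compete efficiently with some other NP-hard benchmarks [10]. The value of optimally correlating a set with given marginals is the concave closure [11], and its advantage over independent sampling is the correlation gap [12].

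We also use several known devices:

- learning marginals over sets [13];
- interleaving copies of a learner to handle delay [14], and using delay to blunt manipulation [15];
- lotteries based on proper losses [16];
- discounted confidence scores [17];
- deducing approximate truthfulness from a log-Lipschitz derivative of the selection probability [1, 4].

### 1.2 Contributions

Our main structural result (Theorem 2) says that, after a truncation of size $O(4^{-m})$, a single distribution attains the concave closure of the utility for both outcomes. The learner can therefore collect the concave closure without knowing the outcome.

This gives an efficient, strictly incentive-compatible algorithm with ratio
$$1-\kappa_m c,\qquad \kappa_m=4^{3-m}/9$$
(Theorem 4). For $m=3,4,5$, the constant $1/e$ is thus replaced by $1/9$, $1/36$ and $1/144$. The regret has the same order as the bound for exponential weights over all $\binom Km$ teams.

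That algorithm tolerates any lookahead $o(T)$. For unlimited lookahead, we give an efficient, approximately incentive-compatible algorithm with ratio $1-O(\ln^2m/m)$ (Theorem 5). We also show that a loss of $\Omega(1/m)$ is then unavoidable, even with unlimited computation (Theorem 6).

## 2 Preliminaries

**Notation.** We assume $3\le m<K$ and $T\ge2$, and put $D=m\ln(eK/m)$. The family of $m$-subsets of $[K]$ is $\mathcal S$, the indicator vector of $S$ is $1_S$, and
$$\mathcal X=\Big\{x\in[0,1]^K:\sum_i x_i=m\Big\}.$$
We write $z_+=\max\{z,0\}$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

A *coupling* of $x\in\mathcal X$ is a distribution $\mu$ on $\mathcal S$ with $\Pr_\mu(i\in S)=x_i$ for all $i$. The *concave closure* of $F:\mathcal S\to\mathbb R$ is $F^+(x)=\max_\mu\mathbb E_\mu F$, where the maximum is over couplings of $x$.

For a set function $f$, let $f(j\mid A)=f(A\cup\{j\})-f(A)$. The *curvature* of a normalized monotone submodular $f$ is the least $c\ge0$ such that $f(j\mid[K]\setminus\{j\})\ge(1-c)f(\{j\})$ for all $j$.

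## 3 $m$-experts problem

Let $\ell(p,r)=(p-r)^2$. For $p\in[0,1]^K$ and $r\in\{0,1\}$, define
$$f_{p,r}(S)=1-\prod_{i\in S}\ell(p_i,r),\qquad h_{p,r}(S)=\sum_{i\in S}f_{p,r}(i\mid[K]\setminus\{i\}).$$

An adversary fixes beliefs $b_t\in[0,1]^K$ and outcomes $r_t$ for $t\in[T]$. In round $t$, the experts report $p_t\in[0,1]^K$, the learner chooses a set $S_t$ of at most $m$ experts, and $r_t$ is revealed. Utility is measured on beliefs, through $f_t=f_{b_t,r_t}$. The $\alpha$-regret is
$$\alpha\text{-}R_T=\alpha\max_{S\in\mathcal S}\sum_{t=1}^T f_t(S)-\mathbb E\sum_{t=1}^T f_t(S_t).$$
From now on, $c$ is the curvature of $\sum_t f_t$.

Let $\pi_{i,s}$ be the probability that expert $i$ is selected in round $s$. A final selection in round $T+1$ makes the last report matter.

Consider expert $i$ in round $t$, after an arbitrary history, with beliefs $b=(b_u)_{u=t}^T$. A *plan* is a vector $p=(p_u)_{u=t}^T$ of her reports. For fixed reports of the other experts, let $V_s(p)=\mathbb E[\pi_{i,s}]$, where the outcomes $r_u\sim\mathrm{Bern}(b_u)$ are independent. The following requirements must hold for every expert, round, history, belief vector and choice of the others' reports.

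**Definition 1.** An algorithm is *incentive-compatible with lookahead $H$* if $V_s(b)\ge V_s(p)$ for every plan $p$ and all $t\le s\le t+H$, with strict inequality if $p_u\ne b_u$ for some $u<s$.

The case $H=1$ strengthens the definition in [1]: it is strict, and it also covers the current round. The next definition adapts the approximate truthfulness of [4].

**Definition 2.** An algorithm is *$\varepsilon$-incentive-compatible for forward-looking experts* if for every plan $p$ there is a plan $p'$, not depending on the others' present or future reports, such that:

1. $\|p'-b\|_\infty\le\varepsilon$;
2. $V_s(p')\ge V_s(p)$ for all $s\ge t$, with strict inequality if $|p_u-b_u|>\varepsilon$ for some $u<s$.

### 3.1 Motivating example

Suppose that $K=m^2$ and each expert has been promised probability $1/m$. Suppose also that $m$ experts report $1$ and the rest report $0$. If the event occurs, a uniformly random team misses all the correct experts with probability about $1/e$.

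The learner can instead take one random expert from the first group and $m-1$ from the second. Every promise is kept, and the utility is $1$ for either outcome. With probabilistic reports, the two outcomes can favor different couplings. Section 4 shows that this conflict is exponentially small.

### 3.2 Naive approach

The simplest way to keep current reports from affecting the selection probabilities is to ignore them, as the algorithms of [1] do. A standard reduction shows what this costs.

**Theorem 1.** *Fix $\alpha>1-1/e$ and $a>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm that draws $S_t$ without reading $p_t$ has $\alpha$-regret at most $\mathrm{poly}(K)\,T^{1-a}$, even with truthful experts.*

Incentives also need care. An expert's marginal contribution is affine in her own loss, but its coefficient depends on the outcome, so it need not be a proper score.

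For example, run the online distorted greedy algorithm of [1] with three experts and two seats. Let expert 1 report $p$ and the others report $0$. The first subroutine rewards expert 1 with $(1-p^2)/2$ if $r=0$ and with $1-(1-p)^2$ if $r=1$. The others' rewards do not depend on $p$. Under belief $b$, her expected weight in this subroutine is maximized at $p=2b/(1+b)$. We therefore cannot reuse the incentive argument given for that algorithm, and we separate learning from incentives.

## 4 Commit-and-correlate algorithm

Fix a report vector $p$. We truncate the two possible utilities using levels $\tau_0,\tau_1\ge0$ that satisfy the following condition.

**Condition 1.** Every set $R$ of $m-1$ experts satisfies $\prod_{i\in R}p_i^2(1-p_i)^2\le\tau_0\tau_1$.

The choice $\tau_0=\tau_1=4^{1-m}$ always works.

**Theorem 2.** *Under Condition 1, let $F_r=\min\{f_{p,r},1-\tau_r\}$. For every $x\in\mathcal X$, any coupling $\mu$ of $x$ that maximizes $\mathbb E_\mu[F_0+F_1]$ satisfies*
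$$\mathbb E_\mu F_0=F_0^+(x)\quad\text{and}\quad\mathbb E_\mu F_1=F_1^+(x).$$
*The order $4^{-m}$ cannot be improved: for every $m\ge3$ there are $K,p,x$ such that each coupling of $x$ falls short of $f_{p,r}^+(x)$ by $\Omega(4^{-m})$ for some $r$.*

The next theorem computes such a coupling approximately, together with a gradient for learning. Choosing $\tau_0,\tau_1$ according to the reports gives the dependence on curvature.

**Theorem 3.** *Given $p$, $x\in\mathcal X$ and $\delta\in(0,1)$, one can compute, deterministically and in time polynomial in the input size and $1/\delta$, an efficiently sampleable coupling $\mu$ of $x$ and vectors $v^0,v^1\in[-1,1]^K$ with the following properties. For $r\in\{0,1\}$ and $S\in\mathcal S$,*
$$(1-\kappa_m)f_{p,r}(S)+\kappa_m h_{p,r}(S)-\mathbb E_\mu f_{p,r}\le\langle v^r,1_S-x\rangle+\delta,$$
*and $\sum_i x_i(1-x_i)(v_i^r)^2\le1$.*

Strict incentives come from an occasional *lottery*, a version with $m$ winners of the one in [16]. In round $s$, draw a uniform $S\in\mathcal S$. If $s>1$, also draw a past round $u<s$, a member $i\in S$ and a nonmember $j$, all uniformly. Then replace $i$ by $j$ with probability $\ell(p_{i,u},r_u)$. The lottery selects expert $i$ with probability
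$$\frac mK-\frac1{K(s-1)}\sum_{u<s}\Big(\ell(p_{i,u},r_u)-\frac1{K-1}\sum_{j\ne i}\ell(p_{j,u},r_u)\Big).\tag{1}$$

**Algorithm 1 (Commit-and-correlate with delay $d$).** Set $\eta=\min\{1,\sqrt{dD/T}\}$ and $v_t=0$ for $t\le0$. In round $t$:

1. Let $W_t=v_{t-d}+v_{t-2d}+\cdots$. Set $x_{i,t}=1/(1+e^{\nu_t-\eta W_{i,t}})$, with $\nu_t$ chosen so that $\sum_i x_{i,t}=m$.
2. Read $p_t$. Apply Theorem 3 to $(p_t,x_t,T^{-1/2})$ to obtain $\mu_t,v_t^0,v_t^1$. Draw $B_t\sim\mu_t$.
3. With probability $T^{-1/2}$, play the lottery. Otherwise play $B_t$.
4. Observe $r_t$ and set $v_t=v_t^{r_t}$.

In round $T+1$, any coupling of $x_{T+1}$ may be used. The algorithm always selects exactly $m$ experts and does not need to know $c$.

**Theorem 4.** *For $H\ge1$ and $d=H+1$, Algorithm 1 runs in polynomial time, is incentive-compatible with lookahead $H$, and satisfies*
$$(1-\kappa_m c)\text{-}R_T=O\Big(\sqrt{HmT\ln(eK/m)}\Big).$$
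*If $T\le81\cdot16^{m-3}$, the same bound holds for the $1$-regret.*

For $m=5$, the value used in the experiments of [1], the ratio is $1$ for up to $20{,}736$ rounds. For $m=8$, it is $1$ for more than $8\cdot10^7$ rounds.

When $m$ is small, one can instead draw $B_t$ from $d$ interleaved copies of exponential weights over $\mathcal S$. This takes time $K^{O(m)}$ per round, has $1$-regret $O(\sqrt{dDT})$, and has the same incentive proof. Consequently, for every fixed $\alpha<1$ and all $m$, the regret bound of Theorem 4 is attainable with ratio $\alpha$ in polynomial time.

## 5 Reserved-seats algorithm

An expert who looks beyond the delay may try to influence $x_t$. To remove this motive, we use the fact that each expert expects her own forecasts to be accurate. We reserve seats for experts who pass an accuracy test. An honest expert expects to pass before her current report reaches Algorithm 1, and once she passes, $x_t$ no longer affects her chances.

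Reserving $k$ seats takes a $k/m$ fraction of the team away from Algorithm 1. This matters only to the extent that all $k$ reserved experts are wrong. We therefore test with a proper loss that controls $k\ell^k$ for all $k\le m$. Put $\chi=\sum_{k=1}^m\frac1{2k-1}$ and
$$\psi(p,r)=\ell(p,r)+\frac1{25\chi}\int_r^p(q-r)\sum_{k=1}^m2k\big(q^{2k-2}+(1-q)^{2k-2}\big)\,dq.$$

For $0<\varepsilon\le1/(2m)$, set
$$\zeta=\frac{\varepsilon}{50mT},\quad \Lambda=\ln\frac{2KT^2}{\zeta^2},\quad \sigma=\frac1{10\Lambda},\quad \gamma=\frac{\varepsilon\sigma}{20m^2},\quad d=\Big\lceil\frac{\ln(40m)}\gamma\Big\rceil.$$

**Algorithm 2 (Reserved seats).** Set $L_{i,1}=1$ for all $i$. In round $t$:

1. Draw fresh independent standard Laplace variables $\xi_i$. Expert $i$ *passes* if her perturbed score $L_{i,t}+\sigma\xi_i$ is at most $1/2$. Let $A_t$ contain the $m$ passing experts with the smallest perturbed scores, or all passing experts if there are fewer than $m$.
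2. Obtain $B_t$ from steps 1 and 2 of Algorithm 1 with delay $d$. Order it uniformly at random and delete its first $|A_t|$ elements to obtain $B_t'$.
3. With probability $T^{-1/2}$, play the lottery. Otherwise play $A_t\cup B_t'$.
4. Observe $r_t$. Set $v_t=v_t^{r_t}$ and $L_{i,t+1}=(1-\gamma)L_{i,t}+\gamma\psi(p_{i,t},r_t)$.

If $A_t$ and $B_t'$ overlap, the spare seats stay empty.

Let $I(b)$ be the interval of all $q\in[0,1]$ with
$$q(1-b)\le e^{\varepsilon/2}b(1-q)\quad\text{and}\quad b(1-q)\le e^{\varepsilon/2}q(1-b).$$
A report is *close* to $b$ if it lies within $\zeta$ of $I(b)$. The truthful report is close, and every close report is within $\varepsilon$ of $b$.

**Theorem 5.** *Algorithm 2 runs in polynomial time and is $\varepsilon$-incentive-compatible for forward-looking experts. The plan $p'$ in Definition 2 can be taken to consist of close reports, and the inequality is strict whenever $p_u$ is not close for some $u<s$.*

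*If all reports are close to the beliefs, then*
$$\alpha\text{-}R_T=\tilde O\big(\sqrt{m^3T/\varepsilon}\big)\qquad\text{for some }\alpha=1-O(\ln^2m/m).$$

Thus, for an expert who values any later round, every plan that starts with a report that is not close is strictly dominated. Taking $\varepsilon=1/(2m)$ gives regret $\tilde O(m^2\sqrt T)$. We have not optimized the constant in $\alpha$, so this ratio exceeds $1-1/e$ only for large $m$. Its dependence on $m$ is optimal up to the logarithms.

**Theorem 6.** *Let $m\ge4$, $K\ge2m$ and $0\le\varepsilon\le1/(2m)$. Every algorithm that is $\varepsilon$-incentive-compatible for forward-looking experts has an instance on which, with truthful reports,*
$$\Big(1-\frac1{100m}\Big)\text{-}R_T\ge\frac T{250m}.$$

## 6 Conclusion and future directions

In the submodular $m$-experts problem, the barrier $1-1/e$ comes from ignoring the current reports. Using them only to correlate the selections brings the ratio exponentially close to $1$, with exact incentives for experts of bounded lookahead. For unlimited lookahead and approximate incentives, the best ratio is $1-\tilde\Theta(1/m)$.

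Several questions remain open. We do not know whether ratio exactly $1$ is attainable in polynomial time when $m$ grows but $m=o(\log T)$. Theorems 5 and 6 differ by a factor $\ln^2m$. Our coupling comes from a large linear program, and a faster construction would be useful. Finally, Theorem 2 relies on there being two outcomes, so the categorical setting of the paging application in [1] needs another argument.

## References

[1] O. Sadeghi and M. Fazel. No-regret online prediction with strategic experts. NeurIPS 2023. We refer to the version arXiv:2305.15331.

[2] T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. NeurIPS 2017.

[3] R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. ICML 2020.

[4] R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. Efficient competitions and online learning with strategic forecasters. EC 2021.

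[5] J. Komiyama, N. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.

[6] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS 2008.

[7] N. Harvey, C. Liaw and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS 2020.

[8] U. Feige. A threshold of ln n for approximating set cover. Journal of the ACM, 1998.

[9] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. Mathematics of Operations Research, 2017.

[10] E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.

[11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO 2007.

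[12] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Correlation robust stochastic optimization. SODA 2010.

[13] W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. COLT 2010.

[14] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[15] N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. EC 2022.

[16] J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock and A. Krause. Incentive-compatible forecasting competitions. Management Science, 2023.

[17] M. Kapralov and R. Panigrahy. Prediction strategies without loss. NeurIPS 2011.

# Appendix

## A Missing proofs

### A.1 Proof of Theorem 1

Fix $\alpha'\in(1-1/e,\alpha)$. Given $K$ sets, it is NP-hard to distinguish the case where some $m$ of them cover the universe from the case where any $m$ cover at most an $\alpha'$ fraction [8].

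In each round, draw an independent uniform element and set $r_t=1$. Expert $i$ believes $1$ if her set contains the element, and $0$ otherwise. In the first case, the algorithm's expected average utility is at least $\alpha-\mathrm{poly}(K)T^{-a}$. In the second it is at most $\alpha'$, because $S_t$ is independent of the current element. For polynomially large $T$, repeated simulation distinguishes the two cases. ∎

### A.2 Proof of Theorem 2

Write $g_r=1-f_{p,r}$ and $e_r=(g_r-\tau_r)_+$, so that $F_r=1-\tau_r-e_r$. If $S,S'\in\mathcal S$ share at least $m-1$ experts, Condition 1 gives $g_0(S)g_1(S')\le\tau_0\tau_1$. Hence
$$e_0(S)=0\quad\text{or}\quad e_1(S')=0.\tag{2}$$
This includes the case $S=S'$.

Let $C$ be the set of pairs $(\mathbb E_\mu e_0,\mathbb E_\mu e_1)$ over all couplings of $x$. It is compact and convex.

**Every Pareto-minimal point of $C$ has a zero coordinate.** Suppose that $\mu$ gives positive mass to sets $S,S'$ with $e_0(S)>0$ and $e_1(S')>0$. By (2), $e_1(S)=e_0(S')=0$. In particular, $g_0(S)>g_0(S')$. Since $|S|=|S'|$, there are $i\in S\setminus S'$ and $j\in S'\setminus S$ with $p_i>p_j$.

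Exchange them, obtaining $S_1=S-i+j$ and $S_1'=S'-j+i$. Then $g_0(S_1)<g_0(S)$ and $g_1(S_1')<g_1(S')$, so
$$e_0(S_1)<e_0(S),\qquad e_1(S_1')<e_1(S').$$
By (2) again, $e_1(S_1)=e_0(S_1')=0$. Move equal small masses from $S$ to $S_1$ and from $S'$ to $S_1'$. This preserves the marginals and decreases both coordinates, which proves the claim.

**A minimizer of the sum minimizes both coordinates.** Such a point is Pareto-minimal, so by symmetry we may write it as $(0,z)$. Suppose that $(y',z')\in C$ has $z'<z$. For small $\theta>0$, the point
$$(\theta y',\ z-\theta(z-z'))\in C$$
has both coordinates below $z$. Some Pareto-minimal point lies coordinatewise below it. That point has a zero coordinate, so its sum is less than $z$, a contradiction. This proves the first assertion.

**Sharpness.** Take $m=3$, $p=(1,2,2,3,3,4)/5$ and $x_i=1/2$. The value $\mathbb E_\mu\ln g_0$ is the same for all couplings. By Jensen's inequality, $\mathbb E_\mu g_0\ge144/5^6$, with equality exactly when $\prod_{i\in S}5p_i=12$ almost surely.

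The triples with this product have values $(1,3,4)$ or $(2,2,3)$. A complementary pair of such triples attains equality. The multiset of reports is invariant under $p\mapsto1-p$, so optimality for $g_1$ likewise requires $\prod_{i\in S}5(1-p_i)=12$ almost surely. For the two kinds of triples above, that product is $8$ and $18$.

Thus no coupling is optimal for both outcomes. By compactness, each coupling misses one of the two optima by at least a fixed positive constant. For larger $m$, add $m-3$ experts with $p_i=1/2$ and $x_i=1$. This multiplies the gap by $4^{3-m}$. ∎

### A.3 Proof of Theorem 3

**Choosing the truncation.** For each $r$, consider $K$ independent events with probabilities $1-\ell(p_i,r)$. Let $z_r$ be the probability that at least two occur, and set $\tau_r=\kappa_m z_r$.

Write $s_i=p_i(1-p_i)\le1/4$. Then
$$(1-\ell(p_i,0))(1-\ell(p_i,1))=s_i(2+s_i)\ge9s_i^2.$$
For distinct $i,j$, it follows that $z_0z_1\ge81s_i^2s_j^2$. Applying this to two members of a set $R$ of size $m-1$ gives
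$$\prod_{k\in R}s_k^2\le16^{3-m}z_0z_1/81=\tau_0\tau_1.$$
So Condition 1 holds. Define $F_r$ and $g_r$ as in A.2.

Now $f_{p,r}(S)$ is the probability that some event in $S$ occurs. Also, $h_{p,r}(S)$ is the probability that exactly one of the $K$ events occurs and it lies in $S$. Their difference is therefore at least $(z_r-g_r(S))_+$. Since $\kappa_m\le1$,
$$0\le f_{p,r}-F_r=(\kappa_m z_r-g_r)_+\le\kappa_m(f_{p,r}-h_{p,r}).\tag{3}$$

**Discretizing.** Put $\delta'=\delta/18$. Let $a_i^r$ be a nonnegative integer within $1$ of
$$\frac m{\delta'}\ln\frac1{\max\{\ell(p_i,r),\delta'\}},$$
and put $a^r(S)=\sum_{i\in S}a_i^r$. Let $G_r(S)\in[0,1]$ be a rational number, depending only on $a^r(S)$, within $\delta'$ of
$$\min\{1-e^{-\delta'a^r(S)/m},\ 1-\tau_r\}.$$
Raising the losses below $\delta'$ to $\delta'$ changes their product by at most $\delta'$. Rounding changes the exponent by at most $\delta'$. Hence $|G_r-F_r|\le\delta/6$.

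**Computing the coupling.** Form a directed acyclic graph with nodes $(i,j,a^0,a^1)$. A node records that $j$ of the first $i$ experts have been taken, with totals $a^0$ and $a^1$. Each edge takes or skips the next expert. The graph has size $\mathrm{poly}(K,1/\delta)$.

The sets in $\mathcal S$ correspond to paths from $(0,0,0,0)$ to the terminal nodes $(K,m,\cdot,\cdot)$. The terminal node determines $G_0$ and $G_1$. Every coupling of $x$ induces a unit flow with total flow $x_i$ on the edges that take expert $i$. Conversely, a random walk following such a flow samples a coupling of $x$.

A linear program therefore finds a coupling $\mu$ that maximizes $\mathbb E_\mu[G_0+G_1]$. By Theorem 2,
$$\mathbb E_\mu[F_0+F_1]\ge F_0^+(x)+F_1^+(x)-4\delta/6.$$
Neither expectation exceeds its closure, so for each $r$,
$$\mathbb E_\mu F_r\ge F_r^+(x)-4\delta/6\ge G_r^+(x)-5\delta/6.\tag{4}$$

**Computing the gradients.** Solve the same program with objective $G_r$, and let $y$ be optimal dual multipliers of the marginal constraints. By duality, the affine function
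$$\lambda(z)=G_r^+(x)+\langle y,z-x\rangle$$
satisfies $\lambda(1_S)\ge G_r(S)$ for all $S\in\mathcal S$.

Let $S_0$ index the $m$ smallest entries of $y$, let $y_*$ be the largest of these entries, and put $w_i=|y_i-y_*|$. On $\mathcal X$,
$$\lambda(z)=\lambda(1_{S_0})+\sum_{i\in S_0}w_i(1-z_i)+\sum_{i\notin S_0}w_iz_i,$$
and every term is nonnegative. Replace each $w_i$ by $w_i'=\min\{w_i,1\}$, and call the resulting function $\lambda'$. Since $G_r\le1$, we still have $\lambda'(1_S)\ge G_r(S)$. Moreover, $\lambda'(x)\le G_r^+(x)\le1$.

Let $v_i^r=-w_i'$ on $S_0$ and $v_i^r=w_i'$ elsewhere. Then
$$\sum_i x_i(1-x_i)(v_i^r)^2\le\lambda'(x)\le1.$$
By (4),
$$F_r(S)-\mathbb E_\mu F_r\le\lambda'(1_S)-\lambda'(x)+\delta=\langle v^r,1_S-x\rangle+\delta.$$
Together with (3), this proves the theorem. ∎

### A.4 Proof of Theorem 4

**Incentives.** Outside the lottery, expert $i$ is selected in round $s$ with probability exactly $x_{i,s}$. This depends only on rounds up to $s-d$. For $s\le t+H$, it is therefore fixed by the history before round $t$. Hence $V_t$ does not depend on the plan, and for $t<s\le t+H$, equation (1) gives
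$$V_s(b)-V_s(p)=\frac1{\sqrt T\,K(s-1)}\sum_{u=t}^{s-1}(p_u-b_u)^2.$$

**Regret.** Define
$$\Psi(W)=\min_\nu\Big\{m\nu+\sum_i\ln(1+e^{W_i-\nu})\Big\}.$$
We have $\Psi(W)\ge\langle W,1_S\rangle$ for $S\in\mathcal S$. Taking $\nu=\ln(K/m)$ shows that $\Psi(0)\le D$.

At $\eta W_t$, the minimizer is $\nu_t$. Using the same $\nu_t$ after the update gives
$$\Psi(\eta W_t+\eta v_t)-\Psi(\eta W_t)\le\sum_i\ln(1-x_{i,t}+x_{i,t}e^{\eta v_{i,t}})\le\eta\langle x_t,v_t\rangle+\eta^2.$$
The last step applies $e^z\le1+z+z^2$, valid for $|z|\le1$, to centered Bernoulli variables. It then uses the variance bound of Theorem 3.

Telescoping within each residue class modulo $d$ yields
$$\sum_t\langle v_t,1_S-x_t\rangle\le dD/\eta+\eta T.$$
Write $\hat f_t=f_{p_t,r_t}$ and $\hat h_t=h_{p_t,r_t}$. By Theorem 3, for every sequence of reports and outcomes and every $S\in\mathcal S$,
$$\sum_t\mathbb E_{\mu_t}\hat f_t\ge\sum_t\big[(1-\kappa_m)\hat f_t(S)+\kappa_m\hat h_t(S)\big]-O(\sqrt{dDT}).\tag{5}$$
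If $dD>T$, this inequality is trivial.

With truthful reports, the definition of curvature and subadditivity give
$$\sum_t\hat h_t(S)\ge(1-c)\sum_{i\in S}\sum_t f_t(\{i\})\ge(1-c)\sum_t f_t(S).$$
The lottery costs at most $\sqrt T$, which proves the first bound. If $T\le81\cdot16^{m-3}$, then $\kappa_mT\le\sqrt T$, which proves the second.

**Running time.** Each round requires a one-dimensional search for $\nu_t$ and one application of Theorem 3. For finite precision, replace $x_t$ by a rational point of $\mathcal X$ within $\ell_1$-distance $1/T$, computed from $W_t$ alone. This adds $O(1)$ to the regret and leaves the incentive proof unchanged. ∎

### A.5 Proof of Theorem 5

The running time follows from A.4.

**Step 1: Properties of the test loss.** We have $\partial_p\psi(p,r)=(p-r)\omega(p)$ for a function with $2\le\omega\le m^2$. Thus $\psi$ is proper and $m^2$-Lipschitz.

Since $\int_0^12kq(1-q)^{2k-2}\,dq=1/(2k-1)$, the integral in the definition of $\psi$ lies between $\sum_{k=1}^m\ell^k$ and $\sum_{k=1}^m\ell^k+\chi$. Consequently,
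$$\ell\le\psi\le m,\qquad k\ell^k\le25\chi\,\psi\quad(k\in[m]).\tag{6}$$
In particular, all scores $L_{i,t}$ lie in $[0,m]$.

Since $\chi\ge4/3$, we also have $\psi(1/2,r)\le\frac14+\frac{1/3+\chi}{25\chi}\le0.3$. By properness, $\mathbb E_{r\sim\mathrm{Bern}(q)}\psi(q,r)\le0.3$ for every $q$.

If $q\in I(b)$, then $q$ and $b$ are within a factor $e^{\varepsilon/2}$ of each other, and so are $1-q$ and $1-b$. Hence a report $p$ close to $b$ satisfies $|p-b|\le\varepsilon/2+\zeta\le\varepsilon$, and
$$\mathbb E_{r\sim\mathrm{Bern}(b)}\psi(p,r)\le0.3e^{\varepsilon/2}+m^2\zeta\le0.35.\tag{7}$$

**Step 2: Selection probabilities.** Fix expert $i$ and a score vector $L$. Let $X_J$ be the $J$-th smallest perturbed score among her rivals, with $X_0=-\infty$. For $0\le J\le m$, put
$$Q_J(L)=\Pr\big(X_J\le\tfrac12,\ \ L_i+\sigma\xi_i>\min\{\tfrac12,X_m\}\big).$$

The second event says that $i$ has no reserved seat. In that case, position $J\ge1$ of $B_s$ is deleted exactly when $X_J\le1/2$. Outside the lottery, her probability of *not* being selected in round $s$ is therefore
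$$(1-x_{i,s})Q_0(L_s)+\frac{x_{i,s}}m\sum_{J=1}^mQ_J(L_s).\tag{8}$$
This does not depend on the reports in round $s$. Also,
$$Q_m\le Q_J\le Q_m+\Pr(i\text{ does not pass}).\tag{9}$$

Let $\phi$ be the density of $\sigma\xi_i$. The derivative of $Q_J$ in $L_i$ is
$$Q_J'(L)=\mathbb E\big[\mathbf 1\{X_J\le\tfrac12\}\,\phi(\min\{\tfrac12,X_m\}-L_i)\big]>0.$$
We claim that
$$\|L-L'\|_\infty\le\Delta\quad\Longrightarrow\quad Q_J'(L')\ge e^{-(m+3)\Delta/\sigma}Q_J'(L).\tag{10}$$

We use a noise-shifting argument familiar from differential privacy. Subtract $\Delta/\sigma$ from the noise of the $J$ rivals with the smallest perturbed scores under $L$. They remain the $J$ smallest under $L$, so this map is injective outside the null set of ties. It is a piecewise translation, and it reduces the noise density by a factor of at most $e^{J\Delta/\sigma}$.

Now use the shifted noise with $L'$. The perturbed scores of those $J$ rivals have not increased, so the event $X_J\le1/2$ is preserved. Every rival's perturbed score has moved by at most $2\Delta$, so the argument of $\phi$ has moved by at most $3\Delta$. Since $\ln\phi$ is $(1/\sigma)$-Lipschitz, (10) follows.

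**Step 3: Incentives.** Fix $t\le u<s$, together with all reports and outcomes except expert $i$'s report $q$ in round $u$ and the outcome $r_u$. Round $u$ enters $L_s$ with weight $w_u=\gamma(1-\gamma)^{s-1-u}$. Let $L^0,L^1$ be the values of $L_s$ for the two outcomes. Then
$$\frac d{dq}\mathbb E_{r_u}Q_J(L_s)=w_u\,\omega(q)\big[(1-b_u)q\,Q_J'(L^0)-b_u(1-q)\,Q_J'(L^1)\big].$$

We have $\|L^0-L^1\|_\infty\le\gamma m$ and $(m+3)\gamma m/\sigma\le\varepsilon/2$. By (10), the derivative is positive to the right of $I(b_u)$ and negative to its left. Projecting $q$ onto $I(b_u)$ therefore cannot increase any $\mathbb E Q_J(L_s)$.

Given a plan $p$, form $p'$ by projecting each report that is not close. Changing one coordinate at a time shows that
$$\mathbb E Q_J(L_s)\text{ is no larger under }p'\text{ than under }p,\quad\text{for all }J,s.\tag{11}$$
If no report before round $s$ changes, then $V_s(p')=V_s(p)$.

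Otherwise, some $p_u$ with $u<s$ moves more than $\zeta$ toward $b_u$, without crossing it. By (1), the lottery's contribution to $V_s$ increases by more than $\zeta^2/(KT^2)=2e^{-\Lambda}$. It remains to show that the expectation of (8) increases by at most $2e^{-\Lambda}$.

If $s<t+d$, then $x_s$ is fixed by the history, and (11) suffices.

If $s\ge t+d$, then by (9) and (11) the increase is at most the probability that $i$ does not pass in round $s$ under $p'$. This holds however $x_s$ depends on the plan. Under $p'$,
$$L_{i,s}=(1-\gamma)^{s-t}L_{i,t}+\sum_{u=t}^{s-1}w_u\psi(p_u',r_u).$$
The first term is at most $me^{-\gamma d}\le0.025$. By (7), the sum has mean at most $0.35$. Since $\sum_u w_u^2\le\gamma$, Hoeffding's inequality gives
$$\Pr(L_{i,s}>0.4)\le e^{-1/(800\gamma m^2)}=e^{-\Lambda/(4\varepsilon)}\le e^{-\Lambda}.$$
Finally, $\Pr(\sigma\xi_i>0.1)\le e^{-\Lambda}$. This proves the incentive claims.

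**Step 4: Reserved experts have small test loss.** In Steps 4 and 5, we fix an arbitrary sequence of reports and outcomes. Expectations are over the fresh draws of each round.

For $j\in[m]$, let $A_t^j$ contain the best $j$ passing experts, or all of them if fewer pass. Write $\psi_{i,t}=\psi(p_{i,t},r_t)$. We claim that
$$\sum_t\mathbb E\sum_{i\in A_t^j}\psi_{i,t}\le\frac23\sum_t\mathbb E|A_t^j|+1.\tag{12}$$

Put $q_{i,t}=\Pr(i\in A_t^j)$ and
$$\Phi(L)=\mathbb E\max_{|A|\le j}\sum_{i\in A}\big(\tfrac12-L_i-\sigma\xi_i\big).$$
This function is nonnegative and convex, with subgradient $-q_t$ at $L_t$. Hence
$$\gamma\langle q_{t+1},\psi_t-L_t\rangle\le\Phi(L_t)-\Phi(L_{t+1}).$$

Expert $i$ belongs to $A_t^j$ when $\sigma\xi_i\le\min\{1/2,X_j\}-L_{i,t}$. For fixed noise of her rivals, this threshold moves by at most $2\gamma m$ between rounds. The logarithm of the distribution function of $\sigma\xi_i$ is $(1/\sigma)$-Lipschitz. Thus $q_{i,t}$ and $q_{i,t+1}$ are within a factor $e^{2\gamma m/\sigma}\le1.01$. Summing over $t$ gives
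$$\sum_t\langle q_t,\psi_t\rangle\le1.03\sum_t\langle q_t,L_t\rangle+1.01\,\Phi(L_1)/\gamma.$$

An expert with score above $0.6$ passes with probability at most $e^{-\Lambda}$. Therefore
$$\langle q_t,L_t\rangle\le0.6\,\mathbb E|A_t^j|+Kme^{-\Lambda}.$$
Also, $\Phi(L_1)\le K\sigma e^{-\Lambda}$. The error terms total at most $1.03\,Ke^{-\Lambda}(Tm+20m^2/\varepsilon)\le1$, which proves (12).

**Step 5: The cost of reserving seats.** Let $k_t=|A_t|$ and $P_t=\prod_{i\in A_t}\ell(p_{i,t},r_t)$. By submodularity, the expected utility of $A_t$ together with $n$ random elements of $B_t$ is concave in $n$. Given $A_t$ and $B_t$, it follows that
$$\mathbb E\hat f_t(A_t\cup B_t')\ge\Big(1-\frac{k_t}m\Big)\hat f_t(A_t\cup B_t)+\frac{k_t}m\hat f_t(A_t)\ge\hat f_t(B_t)-\frac{k_t}mP_t.\tag{13}$$

For $k_t\ge1$, the AM–GM inequality and (6) give
$$k_tP_t\le\sum_{i\in A_t}\ell(p_{i,t},r_t)^{k_t}\le\frac{25\chi}{k_t}\sum_{i\in A_t}\psi_{i,t}.$$
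Let $\mathcal J=\{\min\{2^a,m\}:a=0,1,\dots\}$. Some $j\in\mathcal J$ satisfies $k_t\le j\le2k_t$, and for this $j$ we have $A_t^j=A_t$. Thus, also when $k_t=0$,
$$k_tP_t\le50\chi\sum_{j\in\mathcal J}\frac1j\sum_{i\in A_t^j}\psi_{i,t}.$$

Put $N=\sum_t\Pr(A_t\ne\emptyset)$ and $U=\sum_t\mathbb E\hat f_t(A_t\cup B_t')$. By (12),
$$\sum_t\mathbb E[k_tP_t]\le50\chi|\mathcal J|\big(\tfrac23N+1\big).$$
The utility is at least that of the best passing expert alone. So (12) with $j=1$, together with $\ell\le\psi$, gives $U\ge N/3-1$.

Let $\rho=100\chi|\mathcal J|/m=O(\ln^2m/m)$. Summing (13) now gives
$$U\ge\sum_t\mathbb E_{\mu_t}\hat f_t-\rho\,(U+3/2).$$
By (5) and $\hat h_t\ge0$, every $S\in\mathcal S$ satisfies
$$U\ge\frac{1-\kappa_m}{1+\rho}\sum_t\hat f_t(S)-O(\sqrt{dDT}).\tag{14}$$

The algorithm's state depends only on reports and outcomes, and its draws are fresh in each round. So (14) also holds in expectation when reports depend on earlier selections. The lottery costs at most a further $\sqrt T$.

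**Step 6: From reports to beliefs.** The function $p\mapsto f_{p,1}(S)$ is increasing and $2$-Lipschitz in each coordinate. It vanishes at $0$ and is concave along rays from $0$, so $f_{\theta p,1}(S)\ge\theta f_{p,1}(S)$ for $\theta\in[0,1]$. The same holds for outcome $0$ in the variables $1-p_i$. For close reports and $|S|\le m$, Step 1 therefore gives
$$f_t(S)\ge e^{-\varepsilon/2}\hat f_t(S)-2m\zeta,\qquad \hat f_t(S)\ge e^{-\varepsilon/2}f_t(S)-2m\zeta.$$

Since $4m\zeta T\le1$, inequality (14) yields $\alpha\text{-}R_T=O(\sqrt{dDT})$ with
$$\alpha=e^{-\varepsilon}\,\frac{1-\kappa_m}{1+\rho}=1-O(\ln^2m/m).$$
Substituting $d=O(m^2\Lambda\ln m/\varepsilon)$ completes the proof. ∎

### A.6 Proof of Theorem 6

Let the outcomes be independent with mean $1/(2m)$, and first let every expert hold this belief in every round. Apply Definition 2 in round $1$ to the plan that always reports $1$. For each expert $i$, we obtain a plan $p_i'$ with entries at most $1/m$ that does at least as well against any reports of the others.

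Under the profile $(p_1',\dots,p_K')$, some expert $i$ is selected in at most $mT/K\le T/2$ rounds in expectation. The same bound must then hold when she always reports $1$ and the others report $p_{-i}'$.

Now take this last profile as the true beliefs, and keep the distribution of outcomes. Under truthful reporting, the algorithm omits $i$ in at least $T/2$ rounds in expectation. The outcome $r_t$ is independent of $S_t$, so the expected product of losses in such a round is at least
$$\frac1{2m}\Big(1-\frac1m\Big)^{2m}\ge\frac1{32m}.$$
The algorithm's expected utility is therefore at most $T\big(1-\frac1{64m}\big)$.

Any $m$-set containing $i$ has product of losses $0$ when $r_t=1$, and at most $m^{2-2m}\le1/(1024m)$ when $r_t=0$. The $(1-\frac1{100m})$-regret, averaged over outcomes, is thus at least
$$\frac Tm\Big(\frac1{64}-\frac1{100}-\frac1{1024}\Big)\ge\frac T{250m}.$$
Some fixed outcome sequence attains this bound. ∎
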